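# LOWER BOUNDS AND A SHARP ENTROPY TEST FOR THE GAUSSIAN LIMITS OF INFINITESIMAL MANAGEABLE TRIANGULAR ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which Gaussian processes occur as limits in the central limit theorem of Arcones (1999) for manageable triangular arrays. As in that theorem, the envelopes are infinitesimal and have bounded sums of truncated second moments. Given any growth rate, we construct a sample continuous Gaussian process such that every array with such envelopes and with this limiting covariance has packing numbers exceeding that rate. In particular, some sample continuous Gaussian process is not the limit for any universal Donsker class. On the other hand, every mean-zero Gaussian process whose metric entropy $H$ satisfies $\int_0^1\sqrt{H(u)}\log(2+H(u))\,du<\infty$ is the limit of a manageable array. No weaker bound on the entropy numbers suffices, and so Dudley's condition does not. For Gaussian measures on a Hilbert space we obtain a necessary and sufficient condition.

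**Keywords:** Manageable arrays, Gaussian processes, uniform entropy, universal Donsker classes, shattering dimension.

**AMS subject classification:** 60B12, 60F17, 60G15.

**1. Introduction.** Let $\{Z(t):t\in T\}$ be a mean-zero Gaussian process. For each $n$, let $X_{n,1},\dots,X_{n,k_n}$ be independent random elements of measurable spaces $S_{n,1},\dots,S_{n,k_n}$. Let $f_{n,j}(\cdot,t)$ and $F_{n,j}$ be real measurable functions on $S_{n,j}$ with $|f_{n,j}(x,t)|\le F_{n,j}(x)$ for all $x$ and $t$. A limit theorem for the centered row sums

$$(1.1)\quad Z_n(t):=\sum_{j=1}^{k_n}f_{n,j}(X_{n,j},t)-c_n(t)$$

starts from the array and finds the limit. We consider the converse problem. The process $Z$ is given, while the sample spaces, laws, functions and envelopes may all be chosen freely. We want to know how small the array of functions can be made.

For a subset $K$ of a Euclidean space, let $D(u,K)$ be the largest number of points of $K$ with mutual distances greater than $u$. The size of the array is measured by

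$$(1.2)\quad M(u):=\sup D\Big(u\big(\textstyle\sum_{j\in J}F_{n,j}^2(x_j)\big)^{1/2},\ \{(f_{n,j}(x_j,t))_{j\in J}:t\in T\}\Big),\qquad 0<u<1,$$

where the supremum is over $n$, $J\subset\{1,\dots,k_n\}$ and $x_j\in S_{n,j}$. Adapting a notion of Pollard (1990), Arcones (1999) calls the array *manageable* if $\int_0^1\sqrt{\log M(u)}\,du<\infty$. When no confusion is possible, we write $f_{n,j}(t)$ and $F_{n,j}$ for the values at $X_{n,j}$.

DEFINITION 1.1. *The array is attracted to $Z$ if, for some $b>0$:*

(i) *$\sum_j\Pr\{F_{n,j}\ge\eta\}\to0$ for each $\eta>0$.*

(ii) *$\sum_j\mathrm{Cov}\big(f_{n,j}(s)I_{|f_{n,j}(s)|\le b},\,f_{n,j}(t)I_{|f_{n,j}(t)|\le b}\big)\to E[Z(s)Z(t)]$ for all $s,t\in T$.*

(iii) *$\sup_n\sum_jE[F_{n,j}^2I_{F_{n,j}\le b}]<\infty$.*

*We call $Z$ a manageable limit if some manageable array is attracted to $Z$ and also satisfies:*

(iv) *For each $\eta>0$ there is a map $\pi=\pi\circ\pi:T\to T$ with finite range such that the variables $\delta_{n,j}(t)=f_{n,j}(t)-f_{n,j}(\pi(t))$ satisfy $\limsup_n\sup_t\sum_jE[\delta_{n,j}^2(t)I_{|\delta_{n,j}(t)|\le b}]\le\eta$.*

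Manageability and (i)–(iv) are the hypotheses of Theorem 2.3 in Arcones (1999), which gives the weak convergence of (1.1), centered at truncated means, to $Z$. So the manageable limits are exactly the limits which that theorem can produce. Our lower bounds do not use (iv). Without (i) the problem is trivial, because one summand can be $Z$ itself. Condition (iii) fixes the scale in (1.2), since enlarging the envelopes decreases $M$.

Give $T$ the pseudometric $\|Z(s)-Z(t)\|_2$. Let $H(u)$ be the logarithm of the least number of balls of radius $u$ covering $T$, and let $e_k(T):=\inf\{u:H(u)\le2^k\}$.

In Section 2 we first show that no prescribed bound on the growth of $M$ accommodates all continuous Gaussian limits. For each nonincreasing $\psi\ge1$, there is a sample continuous $Z$ such that $\log M(u)/\psi(u)\to\infty$ as $u\to0$ for *every* array attracted to $Z$ (Theorem 2.4). This happens although $H(u)=o(u^{-2})$, by Sudakov's inequality.

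We then find which bounds on the entropy of $Z$ make it a manageable limit. Every manageable limit satisfies the condition $\sum_k2^{k/2}e_k(T)<\infty$ of Dudley (1967), and one might expect the converse. The right test turns out to be

$$(1.3)\quad \sum_{k\ge1}k\,2^{k/2}e_k(T)<\infty,\qquad\text{equivalently}\qquad\int_0^1\sqrt{H(u)}\,\log(2+H(u))\,du<\infty .$$

It is sufficient (Theorem 2.6), and no weaker bound on the numbers $e_k(T)$ is (Theorem 2.7). In Section 3 we characterize the Gaussian measures on a Hilbert space which are manageable limits.

Sufficient conditions for the convergence of (1.1) to a Gaussian process were also given by Alexander (1987), Pollard (1990) and Ziegler (1997). Dudley (1987) found universal Donsker classes with a divergent uniform entropy integral, and Giné and Zinn (1991) characterized the uniform Donsker classes. Mendelson and Schechtman (2004) estimated the shattering dimension of linear functionals on given convex bodies. These results concern a given class on a given domain, and leave open whether another class with the same limit behaves better. We know of no earlier lower bound valid for all representations of a limit, apart from the one supplied by $H$ itself.

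We rely on the comparison between entropy and shattering dimension of Rudelson and Vershynin (2006). Our use of random finite sets as extremal examples follows Gluskin (1981), and the successive choice of nearly orthogonal vectors is in the manner of Dvoretzky and Rogers (1950). Matching moments by reweighting a random sample, with the help of hypercontractivity, appears in Hayakawa, Lyons and Oberhauser (2023).

**2. The size of a triangular array with a prescribed Gaussian limit.** Identifying $t$ with $Z(t)\in L_2$, we assume that $T$ is a subset of a Hilbert space and that $E[Z(s)Z(t)]=\langle s,t\rangle$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

A *model* of $T$ with bound $B<\infty$ consists of a probability space $(S,\mathcal S,P)$ and measurable functions $h_t:S\to[-B,B]$ such that $\int h_sh_t\,dP=\langle s,t\rangle$ for all $s,t\in T$. Points $x_1,\dots,x_v\in S$ are *$s$-shattered*, where $s>0$, if there are levels $\ell_1,\dots,\ell_v$ such that for each $\sigma\in\{-1,1\}^v$ some $t\in T$ satisfies
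$$\sigma_i(h_t(x_i)-\ell_i)\ge s,\qquad 1\le i\le v .$$
Let $V(s)$ be the supremum of such $v$. Note that $V(s)=0$ for $s>B$.

Let $H^*(s)$ be the supremum, over finitely supported probability measures $Q$, of the logarithm of the largest number of functions $h_t$ with mutual distances at least $s$ in $L_2(Q)$. Theorem 1.2 in Rudelson and Vershynin (2006) states that, for every class of functions,

$$(2.1)\quad c\int_0^\infty\sqrt{V(s)}\,ds\le\int_0^\infty\sqrt{H^*(s)}\,ds\le C\int_0^\infty\sqrt{V(s)}\,ds .$$

We also use two elementary facts. If $\Phi\ge0$ is nonincreasing and $\Phi(s_j)\ge2^j$ for $j$ in a set $J$ of integers, then summing a geometric series under the integral gives

$$(2.2)\quad \sum_{j\in J}2^{j/2}s_j\le4\int_0^\infty\sqrt{\Phi(s)}\,ds .$$

By Hoeffding's inequality,

$$(2.3)\quad \sum_{i\le v/4}\binom vi\le2^ve^{-v/8}.$$

The first lemma reduces arrays to models.

LEMMA 2.1. (a) *Suppose that $T\ne\{0\}$ is countable and that an array is attracted to $Z$. Then $T$ has a model, with some bound $B>0$, such that*
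$$V(4Bu)\le16\log M(u),\qquad0<u<1 .$$
*In particular, $\int_0^\infty\sqrt{V(s)}\,ds<\infty$ if the array is manageable.*

(b) *If $T$ is totally bounded and has a model with $\int_0^\infty\sqrt{V(s)}\,ds<\infty$, then $Z$ is a manageable limit.*

PROOF. (a) Take an independent copy of the array, marked with primes, and put
$$Y_{n,j}(t):=f_{n,j}(t)I_{F_{n,j}\le b}-f'_{n,j}(t)I_{F'_{n,j}\le b},\qquad W_{n,j}:=F_{n,j}I_{F_{n,j}\le b}+F'_{n,j}I_{F'_{n,j}\le b}.$$
With $0/0=0$, define measures on the compact metrizable space $[-1,1]^T$ by
$$\mu_n(A):=\sum_jE\big[W_{n,j}^2\,I_A(Y_{n,j}/W_{n,j})\big].$$
By (iii), their masses are bounded. Passing to a subsequence, we assume that $\mu_n\to\mu$ weakly.

Replacing the truncation in (ii) by $I_{F_{n,j}\le b}$ changes the $j$-th covariance by at most $3b^2\Pr\{F_{n,j}>b\}$. Hence (i) and (ii) give $\int x(s)x(t)\,d\mu(x)=2\langle s,t\rangle$. Write the total mass of $\mu$, which is therefore positive, as $2B^2$. Let $S$ be the support of $\mu$, let $P=\mu/(2B^2)$ and let $h_t(x)=Bx(t)$. This is a model of $T$.

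Suppose that $x_1,\dots,x_v\in S$ are $4Bu$-shattered. By (2.3), there are at least $e^{v/8}$ sign vectors, any two of which differ in more than $v/4$ places. They give a finite set $T_0\subset T$ with $\#T_0\ge e^{v/8}$ such that $\sum_i(x_i(t)-x_i(t'))^2>16u^2v$ for distinct $t,t'\in T_0$. Choose disjoint open neighborhoods $U_i$ of the $x_i$ so small that, for all these $t,t'$,

$$(2.4)\quad \sum_{i=1}^v\inf_{x\in U_i}(x(t)-x(t'))^2>16u^2v .$$

Let $a:=\frac12\min_i\mu(U_i)>0$. The variable $\sum_jW_{n,j}^2I_{U_i}(Y_{n,j}/W_{n,j})$ has mean $\mu_n(U_i)$, whose lower limit is at least $2a$. For every $\eta>0$, its variance is at most
$$\sum_jE[W_{n,j}^4]\le\eta^2\sum_jE[W_{n,j}^2]+(2b)^4\sum_j\Pr\{W_{n,j}>\eta\}.$$
So the variance tends to zero. Also $\max_jW_{n,j}\to0$ in probability.

Consequently, for each $\eta>0$ there are an $n$, an outcome, and disjoint sets of indices $J_1,\dots,J_v$ such that
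$$Y_{n,j}/W_{n,j}\in U_i\ \text{ for } j\in J_i,\qquad a\le\sum_{j\in J_i}W_{n,j}^2\le a+\eta .$$
Put $J=\bigcup_iJ_i$ and $w^2=\sum_{j\in J}W_{n,j}^2$. If $\eta$ is small enough, (2.4) shows that the vectors $(Y_{n,j}(t))_{j\in J}$, $t\in T_0$, have mutual distances greater than $4uw$.

Now apply (1.2) to the indices $j\in J$ with $F_{n,j}\le b$. It shows that $T$ splits into at most $M(u)$ cells, on each of which the vectors $(f_{n,j}(t)I_{F_{n,j}\le b})_{j\in J}$ form a set of diameter at most $2uw$. The same holds for the primed array. A cell of the common refinement contains at most one point of $T_0$. Thus $e^{v/8}\le M(u)^2$.

(b) Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and let $\epsilon_1,\epsilon_2,\dots$ be independent random signs, independent of the $X_j$. Take

$$(2.5)\quad f_{n,j}(t)=n^{-1/2}\epsilon_jh_t(X_j),\qquad F_{n,j}=n^{-1/2}B,\qquad1\le j\le n .$$

Conditions (i)–(iii) are immediate, and (iv) follows from total boundedness. Finally, $\log M(u)\le H^*(Bu)$, so the array is manageable by (2.1). $\square$

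The array (2.5) is also manageable in the stronger sense of Pollard (1990), who allows arbitrary nonnegative weights. The models to which we apply (b) are totally bounded in the supremum norm, so they raise no measurability questions. By the law of large numbers, $H^*$ dominates the entropy in $L_2(P)$. Hence (a) and (2.1), applied to countable subsets of $T$, show that manageable limits satisfy Dudley's condition.

In any model, $t\mapsto h_t$ extends to a linear isometry from the span of $T$ into $L_2(P)$. So, if $T$ is countable and $T\cap L$ spans a finite dimensional space $L$, there is a random vector $\xi:S\to L$ such that

$$(2.6)\quad h_t=\langle t,\xi\rangle\ \text{ for } t\in T\cap L,\qquad E\langle y,\xi\rangle^2=|y|^2\ \text{ for } y\in L .$$

We call a vector with the second property *isotropic*. The first property holds outside a null set. We use only countably many spaces $L$ and delete these null sets, which cannot increase $V$ or $H^*$.

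Both counterexamples are built from the following finite sets. Here $\gamma$ is the standard Gaussian measure on $\mathbb R^d$.

LEMMA 2.2. *There is a universal $d_0$ with the following property. If $d\ge d_0$ and $8\log d\le\beta\le d$, there is a set $N(d,\beta)\subset\mathbb R^d$ of at most $e^\beta$ points, all of norm at most $3\sqrt d$, whose uniform distribution $\nu$ satisfies*
$$|\nu(A)-\gamma(A)|\le e^{-\beta/4}$$
*for every intersection $A$ of at most $d$ closed half-spaces. In particular, $N(d,\beta)$ spans $\mathbb R^d$.*

PROOF. Draw $\lfloor e^\beta\rfloor$ independent points from $\gamma$ conditioned on the ball of radius $3\sqrt d$. The conditioning changes probabilities by at most $e^{-2d}$. The sets $A$ form a VC class of dimension at most $Cd^3$. For a class of VC dimension $m$ and a sample of size $n$, the expected uniform deviation of the empirical measure is at most $C\sqrt{m/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). So some sample of distinct points has error at most $e^{-2d}+Cd^{3/2}e^{-\beta/2}$. This is at most $e^{-\beta/4}$ for large $d$. $\square$

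LEMMA 2.3. *There is a universal $d_*\ge d_0$ such that the following holds for $d\ge d_*$, with $N_d:=N(d,8\log d)$ and $\theta:=\frac14\sqrt{\log d}$.*

(a) *For each $z\in\mathbb R^d$ there is $y\in N_d$ with $\langle y,z\rangle\ge\theta|z|$.*

(b) *Let $\xi$ be isotropic in $\mathbb R^d$, let $v\le d^{1/8}$ and let $\sigma\in\{-1,1\}^v$. Let $A_1,\dots,A_v\subset\{|\xi|^2\ge d/2\}$ be events of probability at least $d^{-1/8}$. Then there is $y\in N_d$ such that*
$$P\big(A_i\cap\{\sigma_i\langle y,\xi\rangle\ge\theta|\xi|\}\big)\ge d^{-1},\qquad1\le i\le v .$$

PROOF. Let $p$ be the probability that a standard normal variable exceeds $\theta$. For large $d$ we have $p\ge e^{-\theta^2}=d^{-1/16}$. The error in Lemma 2.2 is $d^{-2}<p$, which gives (a).

For (b), fix $i$. Let $U$ and $U'$ be independent, each with the conditional law of $\sigma_i\xi/|\xi|$ given $A_i$. Put $\phi(y):=\Pr\{\langle y,U\rangle\ge\theta\}$. An independent copy $\xi'$ of $\xi$ satisfies $E\langle\xi,\xi'\rangle^2=d$. Therefore
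$$E\langle U,U'\rangle^2\le4d^{-1}P(A_i)^{-2}\le4d^{-3/4}.$$
By the Hermite expansion, two jointly Gaussian standard normal variables with correlation $\rho$ both exceed $\theta$ with probability at most $p^2+|\rho|$. Applying Lemma 2.2 to one and to two half-spaces, we get
$$\int\phi\,d\nu\ge p-d^{-2},\qquad\int\phi^2\,d\nu\le p^2+2d^{-3/8}+d^{-2}.$$
Thus $\int(\phi-p)^2\,d\nu\le5d^{-3/8}$, and Chebyshev's inequality gives $\nu\{\phi<p/2\}\le20d^{-1/4}$.

Since $20vd^{-1/4}<1$ for large $d$, one point $y$ has $\phi(y)\ge p/2$ for all $i$ simultaneously. The probabilities in (b) are then at least $\frac12d^{-3/16}\ge d^{-1}$. $\square$

THEOREM 2.4. *Let $\psi:(0,1)\to[1,\infty)$ be nonincreasing. There is a countable compact set $T\subset\ell_2$ such that:*

(i) *$\{Z(t):t\in T\}$ has continuous sample paths almost surely.*

(ii) *Every array attracted to $Z$ satisfies $\displaystyle\lim_{u\to0}\frac{\log M(u)}{\psi(u)}=\infty$.*

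PROOF. For $q\ge1$, put $v_q:=\lceil q\,\psi(4^{-q})\rceil$ and $n_q:=2\cdot8^q\,2^{v_q}$. Split the positive integers into consecutive intervals $I_q$ of lengths $n_q$. Choose integers $d_m\ge d_*$ such that
$$d_{m+1}\ge d_m^8,\qquad d_m^{1/8}\ge4^{n_q}\ \text{ for } m\in I_q .$$
In the orthogonal sum of the spaces $\mathbb R^{d_m}$, let
$$T:=\{0\}\cup\bigcup_mT_m,\qquad T_m:=2^{-q}(d_m\log d_m)^{-1/2}N_{d_m}\ \text{ for } m\in I_q .$$

The set $T_m$ has at most $d_m^8$ points, of norm at most $3\cdot2^{-q}(\log d_m)^{-1/2}$. So $T$ is compact, $0$ is its only accumulation point, and
$$\Pr\Big\{\max_{t\in T_m}|Z(t)|>15\cdot2^{-q}\Big\}\le2d_m^{-4},\qquad m\in I_q .$$
The Borel–Cantelli lemma gives (i).

Take any model of $T$, with bound $B$. We claim that

$$(2.7)\quad V(2^{-q-3})\ge v_q\quad\text{for all large } q .$$

Let $\xi_m$ be the isotropic vector in $\mathbb R^{d_m}$ given by (2.6), and let $G_m:=\{|\xi_m|^2\ge d_m/2\}$. For $m\in I_q$, Lemma 2.3 (a) and the bound $|h_t|\le B$ give $|\xi_m|^2\le16B^24^qd_m$. As $E|\xi_m|^2=d_m$, for large $q$ we have
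$$P(G_m)\ge(32B^24^q)^{-1}\ge8^{-q},\qquad m\in I_q .$$

Fix such a $q$, and write $v=v_q$ and $n=n_q$. The number of events $G_m$, $m\in I_q$, which occur is at most $n$ and has mean at least $2\cdot2^v$. So it is at least $2^v$ with probability at least $1/n$. Since $I_q$ has $2^n$ subsets, there are $m_1<\dots<m_{2^v}$ in $I_q$ such that $G:=\bigcap_lG_{m_l}$ satisfies
$$P(G)\ge n^{-1}2^{-n}\ge4^{-n}\ge d_{m_1}^{-1/8}.$$

We use one of these indices for each sign vector. List the elements of $\{-1,1\}^v$ as $\sigma^1,\dots,\sigma^{2^v}$, and start with $A_1=\dots=A_v=G$. At step $l$, apply Lemma 2.3 (b) to $\xi_{m_l}$ and $\sigma^l$, and replace each $A_i$ by the smaller event obtained there. The new events lie in $G$ and have probability at least $d_{m_l}^{-1}$. This is at least $d_{m}^{-1/8}$ for every $m>m_l$, so the next step is possible. Step $l$ provides a point $t_l\in T_{m_l}$ such that, on the new $A_i$,
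$$\sigma^l_i\,h_{t_l}\ge2^{-q-2}d_{m_l}^{-1/2}|\xi_{m_l}|\ge2^{-q-3}.$$
After the last step, choose $x_i\in A_i$ for each $i$. These points are $2^{-q-3}$-shattered, with levels zero. This proves (2.7).

Finally, given an array attracted to $Z$, take the model in Lemma 2.1 (a). For small $u$, choose $q$ with $2^{-q-4}<4Bu\le2^{-q-3}$. Then $u\ge4^{-q}$ if $u$ is small enough, and
$$16\log M(u)\ge V(4Bu)\ge v_q\ge q\,\psi(u).$$
Since $q\to\infty$ as $u\to0$, (ii) follows. $\square$

Normalized sums of independent copies of this process, with their natural envelopes, satisfy (i)–(iv) in Definition 1.1. Thus the obstruction comes from the packing numbers alone. It remains if manageability is relaxed to $\int_0^1\Phi(M(u))\,du<\infty$, for any fixed $\Phi\ge0$ increasing to infinity. Indeed, such a condition forces $\Phi(M(u))\le u^{-2}$ for small $u$, and we can choose $\psi$ accordingly.

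COROLLARY 2.5. *There is a sample continuous mean-zero Gaussian process $Z$ on a countable compact metric space $T$ with the following property. There are no universal Donsker class $\{g_t:t\in T\}$ and law $P$ such that $\mathrm{Cov}_P(g_s,g_t)=E[Z(s)Z(t)]$ for all $s,t\in T$.*

PROOF. After a constant is subtracted from each function, a universal Donsker class is uniformly bounded and has uniform entropy $O(u^{-2})$ (Dudley, 1987; see also Dudley, 1999, Section 10.1). The array $n^{-1/2}g_t(X_j)$, with constant envelopes, would be attracted to $Z$ and have $\log M(u)=O(u^{-2})$. Apply Theorem 2.4 with $\psi(u)=u^{-2}$. $\square$

We turn to the positive result. We replace Gaussian vectors by finite samples attached to a tree, so that few points of the sample space can be distinguished at each scale.

THEOREM 2.6. *If (1.3) holds, then $Z$ is a manageable limit. The array can be taken of the form (2.5), with a uniformly bounded class satisfying $\int_0^\infty\sqrt{H^*(s)}\,ds<\infty$.*

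PROOF. Put $\rho_l:=e_l(T)+4^{-l}$. For $l\ge1$, choose $\pi_l:T\to T$ with at most $\exp(2^l)$ values such that $|t-\pi_l(t)|\le\rho_l$. Put $\pi_0(t)=0$ and
$$\Delta_l:=\{\pi_l(t)-\pi_{l-1}(t):t\in T\}.$$
Then $\#\Delta_l\le\exp(2^{l+1})$. The elements of $\Delta_l$ have norm at most $r_l$, where $r_1:=1+\sup_T|t|$ and $r_l:=2\rho_{l-1}$ for $l\ge2$. Let $L_l$ be the span of $\Delta_1\cup\dots\cup\Delta_l$, with $L_0=\{0\}$. Let $\Pi_l$ be the orthogonal projection onto $L_l\ominus L_{l-1}$. Its rank $d_l$ is at most $\exp(2^{l+1})$.

Consider a rooted tree in which each vertex of depth $l-1$ has $n_l:=A^{2^l}$ children, where $A$ is a large universal integer. There are at most $n_l$ vertices of depth $l-1$. Attach to each vertex $w$ of depth $l\ge1$ a centered Gaussian vector $\Gamma_w$ with covariance $\Pi_l$, all these vectors being independent.

Let $S$ be the set of infinite paths from the root, each viewed as a set of vertices. For $x\in S$, let $\xi_l(x)$ be the sum of the $\Gamma_w$ over the vertices of $x$ of depths $1,\dots,l$. Call pairs of paths $(x_1,x_1'),\dots,(x_m,x_m')$ *separated* if the symmetric differences $x_j\triangle x_j'$ are disjoint. For each power of two $m$, fix an $m\times m$ Hadamard matrix $(a_{ij})$.

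We claim that the following three properties hold together with positive probability.

(P1) On the children $w$ of each vertex of depth $l-1$, there are probability weights $p_w$ with $\sum p_w\Gamma_w=0$ and $\sum p_w\Gamma_w\otimes\Gamma_w=\Pi_l$.

(P2) $|\langle y,\xi_l(x)\rangle|\le C2^{l/2}r_l$ for all $l$, $y\in\Delta_l$ and $x\in S$.

(P3) For all $l$ and $m$, all $y_i,y_i'\in\Delta_l$ and all separated pairs,
$$\sum_{i,j=1}^ma_{ij}\langle y_i-y_i',\ \xi_l(x_j)-\xi_l(x_j')\rangle\le Cm^{3/2}2^{l/2}r_l .$$

Suppose that (P1) fails at a vertex. Then zero can be strictly separated from the convex hull of the points $(\Gamma_w,\Gamma_w\otimes\Gamma_w-\Pi_l)$. So there is a polynomial $\phi$ of degree at most two on the range of $\Pi_l$, with Gaussian mean zero, which is positive at all these $\Gamma_w$.

Gaussian hypercontractivity gives $\|\phi\|_4\le3\|\phi\|_2$, whence $\|\phi\|_1\ge\|\phi\|_2/9$ by Hölder's inequality. The negative part of $\phi$ has mean $\|\phi\|_1/2$, so $\gamma\{\phi<0\}\ge1/324$ by the Cauchy–Schwarz inequality. The sets $\{\phi<0\}$ form a VC class of dimension at most $2d_l^2$. By the inequality of Vapnik and Červonenkis (1971), the probability that $n_l$ independent points miss one of them, with $\phi\ne0$, is at most $8(n_l+1)^{2d_l^2}e^{-cn_l}$. Hence (P1) fails with probability at most
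$$\sum_{l\ge1}8n_l(n_l+1)^{2d_l^2}e^{-cn_l},$$
which is less than $1/4$ for large $A$. We now fix $A$.

For given $l$, (P2) involves at most $\exp(C2^l)$ centered Gaussian variables, of variance at most $r_l^2$. For given $l$ and $m$, (P3) involves at most $\exp(Cm2^l)$ centered Gaussian variables. For separated pairs, the vectors $\xi_l(x_j)-\xi_l(x_j')$ are independent, with covariances at most twice the identity. So each variable in (P3) has variance at most
$$2\sum_j\Big|\sum_ia_{ij}(y_i-y_i')\Big|^2=2m\sum_i|y_i-y_i'|^2\le8m^2r_l^2 .$$
By the Gaussian tail bound and a union bound over $l$ and $m$, each of (P2) and (P3) fails with probability less than $1/4$ if its constant is large enough. This proves the claim. Fix an outcome with the three properties.

Let $P$ be the law of the random path with transition probabilities $p_w$. By (P1), under $P$ the sequence $\xi_l$ is a martingale whose increments have conditional covariances $\Pi_l$. Thus $\xi_l$ is isotropic in $L_l$. Define

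$$(2.8)\quad h_t(x):=\sum_{l\ge1}\langle\pi_l(t)-\pi_{l-1}(t),\ \xi_l(x)\rangle .$$

By (P2), the series converges uniformly in $(t,x)$ and its sum is bounded. Its $k$-th partial sum is $\langle\pi_k(t),\xi_k(x)\rangle$. Therefore $\int h_sh_t\,dP=\lim_k\langle\pi_k(s),\pi_k(t)\rangle=\langle s,t\rangle$, and we have a model of $T$.

It remains to bound $V$. Let $k\ge1$ and $m=2^k$, and suppose that $v=16m$ points are $s$-shattered. The map $\pi_k$ has at most $e^m$ fibers, so one fiber realizes at least $2^ve^{-m}$ sign vectors. This exceeds the bound in (2.3). By the Sauer–Shelah lemma, this fiber alone $s$-shatters $2m$ of the points.

These $2m$ paths can be arranged in separated pairs $(x_j,x_j')$. To do so, repeatedly remove two paths with the longest common initial segment. Their symmetric difference meets none of the remaining paths.

For each $i\le m$, take $t_i$ in the fiber with sign $a_{ij}$ at $x_j$ and sign $-a_{ij}$ at $x_j'$, for all $j$. Take $t_i'$ in the fiber with the opposite signs. Then
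$$a_{ij}\big[(h_{t_i}-h_{t_i'})(x_j)-(h_{t_i}-h_{t_i'})(x_j')\big]\ge4s .$$
Sum over $i$ and $j$, and use (2.8). The first $k$ terms cancel, since $\pi_k(t_i)=\pi_k(t_i')$. Applying (P3) to the other terms, we get $4sm^2\le Cm^{3/2}\sum_{l>k}2^{l/2}r_l$. In other words,

$$(2.9)\quad V(s)<2^{k+4}\quad\text{if}\quad s>C2^{-k/2}\sum_{l\ge k}2^{l/2}\rho_l .$$

If $B$ is the bound of the model, it follows that
$$\int_0^\infty\sqrt{V(s)}\,ds\le CB+C\sum_{k\ge1}\sum_{l\ge k}2^{l/2}\rho_l=CB+C\sum_{l\ge1}l\,2^{l/2}\rho_l<\infty .$$
Lemma 2.1 (b) and (2.1) finish the proof. $\square$

The factor $k$ in (1.3) arose from the double sum above. The next theorem shows that no other construction can reduce it.

THEOREM 2.7. *Let $\{\rho_k\}_{k\ge0}$ be a nonincreasing sequence of positive numbers with $\sum_kk2^{k/2}\rho_k=\infty$. There is a countable compact set $T\subset\ell_2$ such that:*

(i) *$e_k(T)\le\rho_k$ for each $k$, and $\sum_k2^{k/2}e_k(T)<\infty$.*

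(ii) *No manageable array is attracted to $\{Z(t):t\in T\}$.*

PROOF. Replacing $\rho_k$ by $\min(\rho_k,2^{-k/2})$ preserves the divergence, so we assume that $\rho_k\to0$. The numbers $r_k=\rho_{k-1}-\rho_k$ then satisfy $\sum_kk2^{k/2}r_k=\infty$. Put
$$I_q:=\{k:2^q\le k<2^{q+1}\},\qquad a_q:=\sum_{k\in I_q}2^{k/2}r_k .$$
Whenever $a_q>2^{-q}$, scale down the $r_k$, $k\in I_q$, so that $a_q=2^{-q}$. We now have

$$(2.10)\quad \sum_{i>k}r_i\le\rho_k,\qquad\sum_qa_q<\infty,\qquad\sum_q2^qa_q=\infty .$$

Let $d_q:=2^{3\cdot2^q}$. For $q$ at least some large $q_0$, and $k\in I_q$, Lemma 2.2 applies with $d=d_q$ and $\beta=2^{k-2}$. Define
$$K_k:=\{0\}\cup(3\sqrt{d_q})^{-1}N(d_q,2^{k-2}),\qquad T_q:=\Big\{\sum_{k\in I_q}r_ky_k:y_k\in K_k\Big\}\subset\mathbb R^{d_q}.$$
Let $T:=\bigcup_{q\ge q_0}T_q$, in the orthogonal sum of the spaces $\mathbb R^{d_q}$. The sets $T_q$ are finite, contain zero and shrink to it, so $T$ is compact.

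Deleting the terms $r_iy_i$ with $i>k$ moves a point of $T$ by at most $\sum_{i>k}r_i$. The resulting points belong to $T$, and the logarithm of their number is at most $\sum_{1\le i\le k}(2^{i-2}+1)\le2^k$. So $e_k(T)\le\sum_{i>k}r_i$, and (i) follows from (2.10).

For (ii), take any model of $T$. Fix $q\ge q_0$ with $a_q>0$, and write $d=d_q$. Then $T_q$ spans $\mathbb R^d$, and (2.6) gives an isotropic vector $\xi$ in $\mathbb R^d$. We claim that

$$(2.11)\quad V\Big(\frac{a_q}{50\sqrt v}\Big)\ge v\qquad\text{for all integers }1\le v\le2^{2^q-7}.$$

We choose $x_1,\dots,x_v\in S$ successively. Let $\Pi$ be the projection onto the span of $\xi(x_1),\dots,\xi(x_{i-1})$. Since
$$E\big[|\xi|^2-4v^2|\Pi\xi|^2\big]\ge d-4v^3\ge d/2,$$
there is $x_i$ with $|\xi(x_i)|^2\ge d/2+4v^2|\Pi\xi(x_i)|^2$. The unit vectors $u_i=\xi(x_i)/|\xi(x_i)|$ satisfy $|\langle u_i,u_j\rangle|\le1/(2v)$ for $i\ne j$. So the eigenvalues of their Gram matrix lie in $[1/2,3/2]$.

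Fix $\sigma\in\{-1,1\}^v$. Under $\gamma$, the vector $(\sigma_i\langle y,u_i\rangle)_{i\le v}$ has density at least $(3\pi)^{-v/2}e^{-|z|^2}$ at $z$. For $\theta\ge1$, integration over $[\theta,2\theta]^v$ gives
$$\gamma\{y:\sigma_i\langle y,u_i\rangle\ge\theta\text{ for all }i\}\ge e^{-6v\theta^2}.$$
For $k\in I_q$, take $\theta^2=2^k/(100v)$, which is at least one. The last bound then exceeds $\exp(-2^{k-4})$, the error in Lemma 2.2. Hence there is $y_k\in K_k$ such that
$$\sigma_i\langle y_k,\xi(x_i)\rangle\ge\frac{\theta}{3\sqrt2}\ge\frac{2^{k/2}}{50\sqrt v},\qquad1\le i\le v .$$
The point $t=\sum_{k\in I_q}r_ky_k$ satisfies $\sigma_ih_t(x_i)\ge a_q/(50\sqrt v)$ for all $i$. This proves (2.11).

Apply (2.11) with $v=2^j$, for $2^{q-1}\le j\le2^q-7$. These ranges of $j$ are disjoint for different $q$, and each has at least $2^{q-2}$ elements. By (2.2) and (2.10),
$$\int_0^\infty\sqrt{V(s)}\,ds\ge c\sum_{q\ge q_0}2^qa_q=\infty .$$
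The model was arbitrary, so (ii) follows from Lemma 2.1 (a). $\square$

Theorems 2.6 and 2.7 give an exact test. For a positive nonincreasing sequence $\{\rho_k\}$, all the mean-zero Gaussian processes with $e_k(T)\le\rho_k$ are manageable limits if and only if $\sum_kk2^{k/2}\rho_k<\infty$. For example, the bound $H(u)=O(u^{-2}(\log(1/u))^{-\alpha})$ guarantees a manageable limit exactly when $\alpha>4$, while it guarantees Dudley's condition when $\alpha>2$.

Condition (1.3) is not necessary for each individual process. If $T$ consists of orthogonal vectors, we may take $h_t=|t|\epsilon_t$ with independent signs. Then $\|h_s-h_t\|_\infty\le\sqrt2\,|s-t|$, and Dudley's condition is enough. We do not have a necessary and sufficient geometric condition for a general $T$.

**3. An application to the central limit theorem in Hilbert space.** Let $G$ be a centered Gaussian vector in $\ell_2$, whose covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ with $\sum_i\lambda_i<\infty$. We use coordinates in which the covariance is diagonal. We view $G$ as the process $Z(t)=\langle t,G\rangle$, indexed by the unit ball, which is totally bounded for the pseudometric of $Z$. Here the problem has a complete answer.

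THEOREM 3.1. *Let $R_n:=\sum_{i>n}\lambda_i$. The process $\{\langle t,G\rangle:|t|\le1\}$ is a manageable limit if and only if*

$$(3.1)\quad \sum_{n\ge1}n^{-1}R_n^{1/2}<\infty .$$

PROOF. Condition (3.1) is equivalent to $\sum_kR_{2^k}^{1/2}<\infty$.

Assume (3.1). Give $S=\{-1,1\}^{\mathbb N}$ the uniform product measure, and put $\zeta(x)=(\sqrt{\lambda_i}\,x(i))_i$ and $h_t=\langle t,\zeta\rangle$. This is a model for $Z$. Suppose that $x_1,\dots,x_{2n}$ are $s$-shattered. Comparing two opposite sign vectors, as in Mendelson and Schechtman (2004, Lemma 3.1), gives

$$(3.2)\quad s\sum_j|a_j|\le\Big|\sum_ja_j\zeta(x_j)\Big|,\qquad a\in\mathbb R^{2n}.$$

The vectors $a$ for which the first $n$ coordinates of $\sum_ja_j\zeta(x_j)$ vanish form a space of dimension at least $n$. Let $\Pi$ be the orthogonal projection onto it, and take $a=\Pi g$ with $g$ standard Gaussian. The left side of (3.2) has mean
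$$s\sqrt{2/\pi}\sum_j\Pi_{jj}^{1/2}\ge sn\sqrt{2/\pi}.$$
The right side has second moment at most $2nR_n$. Thus $V(s)<2n$ whenever $s>(\pi R_n/n)^{1/2}$. Taking $n=2^k$ shows that $\sqrt V$ is integrable, and Lemma 2.1 (b) applies.

Conversely, assume that $Z$ is a manageable limit. Restrict $t$ to the countable set $T'$ of finitely supported rational vectors in the unit ball. By Lemma 2.1 (a) and (2.1), the restricted process has a model with $\sqrt{H^*}$ integrable.

Fix $n$, and choose $d$ with $\sum_{n<i\le d}\lambda_i\ge R_n/2=:\theta^2$. By (2.6), there is $\zeta:S\to\mathbb R^d$ with $E[\zeta\otimes\zeta]=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ such that $h_t=\langle t,\zeta\rangle$ for $t\in T'\cap\mathbb R^d$. The mean squared distance from $\zeta$ to any subspace of dimension at most $n$ is at least $\theta^2$. So we can choose $x_1,\dots,x_n$ such that each $\zeta(x_j)$ is at distance at least $\theta$ from the span of the preceding ones.

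The image of the unit ball of $\mathbb R^d$ under $t\mapsto(\langle t,\zeta(x_j)\rangle)_{j\le n}$ then has at least the volume of an $n$-dimensional ball of radius $\theta$. Hence it contains $2^n$ points with mutual distances greater than $\theta/2$. By density, we can take them to be images of points of $T'$. Using the uniform measure on $x_1,\dots,x_n$, we obtain
$$H^*\big((R_n/(8n))^{1/2}\big)\ge n\log2 .$$
Taking $n=2^k$ and applying (2.2) gives $\sum_kR_{2^k}^{1/2}<\infty$. $\square$

For example, let $\lambda_i=i^{-1}(\log(i+1))^{-\alpha}$ with $\alpha>1$. Then $R_n$ is of order $(\log n)^{1-\alpha}$, and (3.1) holds if and only if $\alpha>3$. For $1<\alpha\le3$, the classical central limit theorem in Hilbert space gives convergence to $G$ for normalized sums of any centered i.i.d. vectors with this covariance. Yet no manageable array is attracted to $G$, however the summands and the envelopes are chosen.
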